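\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}^{\mathrm{sto}}}
\newcommand{\fs}{f^{\mathrm{sto}}}
\newcommand{\ii}{\mathrm{i}}

\title{An Elementary Privacy Analysis of Stochastic Quantization\\ via Bayes Risk and Cauchy Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quantization lets a user compress and privatize a token embedding in a single step before sending it to a large language model (LLM). Gu et al.\ showed that their $n$-bit quantizer in dimension $d$ is unbiased, and that its trade-off function lies within an explicit distance $\gamma$ of a Gaussian one. Their proof, however, rests on the central limit theorem for $f$-differential privacy, and through it on the Berry--Esseen theorem with the constant $0.56$. In this work, we prove the full theorem, with the same parameters, from first principles. More specifically, we write the Bayes risk of the attacker as an average over a Cauchy variable, after which it suffices to compare two elementary functions. No limit theorem, composition theorem or Neyman--Pearson lemma is used. A few more lines replace $\gamma$ by $0.83/((2^n-1)d)$ at every privacy level.
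\end{abstract}

\section{Introduction}

In LLM split inference, the user sends intermediate representations to a server, which may try to recover the private text from them. The DEL framework of \citet{gu2026} limits this leakage by passing each representation through a stochastic $n$-bit quantizer. Their main theorem gives the mean and variance of the quantizer, and bounds its $f$-differential privacy ($f$-DP) curve from both sides by shifts of a Gaussian curve.

The existing proof has several layers. It derives the trade-off function of one random bit from the Neyman--Pearson lemma, evaluates four functionals of that function, and then invokes the composition theorem and the quantitative central limit theorem of \citet{dong2022}. The latter depends on the Berry--Esseen theorem, whose constant $0.56$ is a substantial result in itself \citep{shevtsova2010}. One can shorten this chain by applying Berry--Esseen directly to a binomial variable, but its hardest link then remains.

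In this work, we remove that link. Instead of distribution functions, which jump, we compare Bayes risks. A Bayes risk has an exact and absolutely convergent Fourier representation, so no smoothing inequality is needed. For the quantizer and for the Gaussian pair the integrands are explicit, and the mean value theorem compares them. Beyond calculus and Fubini's theorem, we use only the characteristic functions of the normal and Cauchy laws and the existence of supporting lines for convex functions.

\medskip
\noindent\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We give a short, self-contained proof of Theorem~4.2 of \citet{gu2026}. It covers both inequalities, with the original $\mu$ and $\gamma$, for the exact privacy curve of the mechanism.
\item With $N=(2^n-1)d$, the original error $\gamma$ exceeds $0.56/\sqrt N$. As a by-product of the proof, we show that it can be replaced by $0.83/N$.
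\end{itemize}

\section{Related Work}

\subsection{Privacy of Discrete Mechanisms}
Encoding an input in the success probability of a binomial variable is the idea behind the Poisson binomial mechanism \citep{chen2022}. \citet{jin2023} compute the exact $f$-DP curve of the scalar version. Their Theorem~5, on a ternary compressor, contains the case $n=1$ of the bound studied here, and it also relies on \citet[Theorem~3.4]{dong2022}. The reduction of a worst-case pair of inputs to randomized response is due to \citet{kairouz2015}, and we use an explicit instance of it.

Closest to our estimate is \citet[Theorem~3.7]{dong2022}. By a Fourier argument, it gives an error of order $1/N$ for the composition of $N$ mechanisms that are each $(\mu/\sqrt N)$-DP. However, its constant is unspecified and depends on $\mu$, so it does not yield the theorem considered here.

\subsection{Bayes Risk and Transform Methods}
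The link between Bayes risks and diagonal shifts of trade-off functions belongs to the theory of comparison of experiments \citep{torgersen1991}, and \citet[Theorem~2]{kaissis2024} develop it for differential privacy. The function $H$ below is the classical Hellinger transform at a complex argument. Characteristic functions are used for privacy accounting by \citet{zhu2022}, and \citet{alghamdi2022} express the privacy profile as a contour integral. Our formula \eqref{eq:cauchy} amounts to their integral taken on the line midway between its two poles. The underlying Fourier representation of $\min\{a,b\}$ is also familiar from kernel methods \citep{vedaldi2012}.

None of these tools is new, and we derive each in the few lines it needs. What we add is the comparison in Lemma~\ref{lem:key} and the observation that, combined with these tools, it replaces the Berry--Esseen theorem.

\section{Preliminaries and Problem Setup}

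\subsection{$f$-Differential Privacy}
Consider testing a distribution $P$ against $P'$. A rejection rule $0\le\phi\le1$ has error rates $\alpha_\phi=\E_P[\phi]$ and $\beta_\phi=1-\E_{P'}[\phi]$.

\begin{definition}[Trade-off function and $f$-DP \citep{dong2022}]
For $\alpha\ge0$, let
\[
T(P,P')(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\},
\]
and let $T(P,P')(\alpha)=1$ for $\alpha<0$. A mechanism $\mathcal M$ is $f$-DP if $T(\mathcal M(X),\mathcal M(X'))\ge f$ whenever $X$ and $X'$ are neighbors. The Gaussian curve is $G_\mu=T(\mathcal N(-\mu/2,1),\mathcal N(\mu/2,1))$.
\end{definition}

A trade-off function is non-increasing and vanishes for $\alpha\ge1$. It is convex on $[0,\infty)$, since rules can be mixed. Applying the same randomized map to $P$ and $P'$ cannot decrease it, since a rule on the output induces a rule on the input with the same errors.

\begin{definition}[Bayes risk]
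Let $f=T(P,P')$, where $P,P'$ have densities $p,p'$ with respect to a common measure. For $w\in[0,1]$, the Bayes risk is
\begin{equation}\label{eq:risk}
R_f(w)=\inf_{a\ge0}\{wa+(1-w)f(a)\}
=\inf_\phi\{w\alpha_\phi+(1-w)\beta_\phi\}
=\int\min\{wp,(1-w)p'\}.
\end{equation}
\end{definition}
The last equality follows by minimizing $wp\phi+(1-w)p'(1-\phi)$ pointwise. In particular, $0\le R_f(w)\le\min\{w,1-w\}$.

\subsection{Problem Formulation}
The user holds the latent vector $\bm v\in[-c,c]^d$ of one token, where $c>0$, and releases a randomized version of it. Privacy is local, so any two vectors in the cube are neighbors. The task is to find the mean and variance of the release, and to compare its worst-case trade-off function with a Gaussian curve.

\section{Methodology}

\subsection{The Mechanism and Its Guarantee}

\begin{definition}[Stochastic $n$-bit quantization \citep{gu2026}]
Fix $A>c$, and write $u=2^n-1$ and $N=ud$. On input $\bm v\in[-c,c]^d$, draw independent $K_j\sim\mathrm{Binomial}\big(u,\frac{A+v_j}{2A}\big)$ and release
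\[
\M(\bm v)=\frac Au\,\big(2K_1-u,\dots,2K_d-u\big).
\]
\end{definition}

Intuitively, the server sees the totals of $N$ biased coin tosses, grouped into $d$ blocks. The best guarantee that the mechanism can have is
\[
\fs=\inf_{\bm v,\bm v'\in[-c,c]^d}T\big(\M(\bm v),\M(\bm v')\big).
\]

\begin{theorem}[{\citealp[Theorem~4.2]{gu2026}}]\label{thm:main}
For every $\bm v\in[-c,c]^d$,
\[
\E[\M(\bm v)]=\bm v,\qquad
\E\|\M(\bm v)-\bm v\|_2^2=\frac{dA^2-\|\bm v\|_2^2}{2^n-1}.
\]
Furthermore, $\fs$ is a trade-off function, the mechanism is $\fs$-DP, and for all $\alpha\in[0,1]$,
\begin{equation}\label{eq:main}
G_\mu(\alpha+\gamma)-\gamma\le\fs(\alpha)\le G_\mu(\alpha-\gamma)+\gamma,
\end{equation}
where
\[
\mu=\frac{2c\sqrt N}{\sqrt{A^2-c^2}},\qquad
\gamma=\frac{0.56\left[\frac{A-c}{2A}\left|1+\frac cA\right|^3+\frac{A+c}{2A}\left|1-\frac cA\right|^3\right]}{\left(1-\frac{c^2}{A^2}\right)^{3/2}\sqrt N}.
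\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. In the boundary case $A=c$, the parameters $\mu$ and $\gamma$ are undefined, while the mean and variance formulas hold with the same proof.

\begin{remark}\label{rem:rate}
Inequality \eqref{eq:main} remains true with $\gamma$ replaced by $0.83/N$, as shown in Appendix~\ref{app:rate}. For example, if $d=128$ and $n=1$, then $\gamma>0.049$ while $0.83/N<0.0065$. Unlike $\gamma$, the new error also stays bounded as $A$ approaches $c$.
\end{remark}

\subsection{Proof Strategy}
Let $\tanh\theta=c/A$. The two inputs easiest to distinguish are opposite corners of the cube, and they reduce the problem to $N$ independent signs with common mean $-c/A$ or $c/A$. The Bayes risks of this pair and of the Gaussian pair are the same weighted Cauchy average of
\[
\left(\frac{\cos\theta s}{\cosh\theta}\right)^N
\qquad\text{and}\qquad
\exp\Big(-\frac N2(1+s^2)\sinh^2\theta\Big),
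\]
respectively. For $|\theta s|<\pi/2$, write these as $e^{-Nx/2}$ and $e^{-Ny/2}$. The key observation is that $|1/x-1/y|\le1$, which makes their difference $O(1/N)$ uniformly in $\theta$ and $s$. The remaining values of $s$ contribute little, and a supporting line turns the resulting bound on the risks into \eqref{eq:main}.

\section{Conclusion}
We gave an elementary proof of the guarantee for the stochastic $n$-bit quantizer. Passing to Bayes risks reduced the Gaussian approximation to one calculus inequality, which recovers the original constants and also yields an explicit error of order $1/N$.

\section*{Impact Statement}
This work is theoretical, and it makes an existing privacy guarantee easier to verify. The guarantee concerns the release of one latent vector and should not be read as a guarantee for a whole query.

\begin{thebibliography}{99}

\bibitem[Alghamdi et~al.(2022)]{alghamdi2022}
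W.~Alghamdi, S.~Asoodeh, F.~P. Calmon, J.~F. Gomez, O.~Kosut, L.~Sankar, and F.~Wei.
The saddle-point accountant for differential privacy. arXiv:2208.09595, 2022.

\bibitem[Chen et~al.(2022)]{chen2022}
W.-N. Chen, A.~\"Ozg\"ur, and P.~Kairouz.
The Poisson binomial mechanism for unbiased federated learning with secure aggregation. In \emph{ICML}, 2022.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022. Theorem numbers refer to arXiv:1905.02383.

\bibitem[Gu et~al.(2026)]{gu2026}
Y.~Gu, R.~Jin, X.~Ji, Y.~Jin, and W.~Xu.
Differentially private and communication efficient large language model split inference via stochastic quantization and soft prompt. arXiv:2602.11513, 2026.

\bibitem[Jin et~al.(2023)]{jin2023}
R.~Jin, Z.~Su, C.~Zhong, Z.~Zhang, T.~Q.~S. Quek, and H.~Dai.
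Breaking the communication-privacy-accuracy tradeoff with $f$-differential privacy. In \emph{NeurIPS}, 2023. arXiv:2302.09624.

\bibitem[Kairouz et~al.(2015)]{kairouz2015}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy. In \emph{ICML}, 2015. arXiv:1311.0776.

\bibitem[Kaissis et~al.(2024)]{kaissis2024}
G.~Kaissis, S.~Kolek, B.~Balle, J.~Hayes, and D.~Rueckert.
Beyond the calibration point: Mechanism comparison in differential privacy. In \emph{ICML}, 2024. arXiv:2406.08918.

\bibitem[Shevtsova(2010)]{shevtsova2010}
I.~G. Shevtsova.
An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics}, 82(3):862--864, 2010.

\bibitem[Torgersen(1991)]{torgersen1991}
E.~Torgersen.
\emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem[Vedaldi and Zisserman(2012)]{vedaldi2012}
A.~Vedaldi and A.~Zisserman.
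Efficient additive kernels via explicit feature maps. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 34(3):480--492, 2012.

\bibitem[Zhu et~al.(2022)]{zhu2022}
Y.~Zhu, J.~Dong, and Y.-X. Wang.
Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022. arXiv:2106.08567.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Mean and variance.}
Call a $\{-1,1\}$-valued random variable a \emph{sign}. Its law is determined by its mean. Coordinate $j$ of $\M(\bm v)$ is $A/u$ times a sum of $u$ independent signs of mean $v_j/A$. It therefore has mean $v_j$ and variance $(A^2-v_j^2)/u$, and summing over $j$ gives the total variance.

\paragraph{The worst pair of inputs.}
Let $P_\pm$ be the law of $N$ independent signs of mean $\pm c/A$, arranged in $d$ blocks of size $u$. Given $\bm v,\bm v'$, independently replace each sign $\xi$ in block $j$ by a new sign with conditional mean
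\[
\frac{v_j'+v_j}{2A}+\frac{v_j'-v_j}{2c}\,\xi .
\]
This is possible because the absolute value is at most $(|v_j'+v_j|+|v_j'-v_j|)/(2c)=\max\{|v_j|,|v_j'|\}/c\le1$. The new signs are independent, with mean $v_j/A$ under $P_-$ and $v_j'/A$ under $P_+$. Their block sums, multiplied by $A/u$, have the laws of $\M(\bm v)$ and $\M(\bm v')$. Hence $T(\M(\bm v),\M(\bm v'))\ge T(P_-,P_+)$.

Equality holds for $\bm v'=-\bm v=(c,\dots,c)$, because placing $K_j$ plus signs at uniformly random positions in block $j$ maps the two outputs back to $P_-$ and $P_+$. Thus $\fs=T(P_-,P_+)$. Write $f=\fs$ and $g=G_\mu$.

\paragraph{Bayes risk as a Cauchy average.}
Let $S$ have density $1/(\pi(1+s^2))$, so that $\E e^{\ii tS}=e^{-|t|}$. For $a,b>0$,
\[
\min\{a,b\}=\sqrt{ab}\,e^{-|\log(b/a)|/2}=\sqrt{ab}\;\E\big[(b/a)^{\ii S/2}\big].
\]
For positive densities $p,p'$ and $0<w<1$, substitute this into \eqref{eq:risk}. Since $\int\sqrt{pp'}\le1$, Fubini's theorem gives
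\begin{equation}\label{eq:cauchy}
R(w)=\sqrt{w(1-w)}\;\E\Big[\Big(\frac{1-w}{w}\Big)^{\ii S/2}H(S)\Big],
\qquad H(s)=\int\sqrt{pp'}\,(p'/p)^{\ii s/2}.
\end{equation}
Define $\theta>0$ by $\tanh\theta=c/A$, so that $\mu=2\sqrt N\sinh\theta$. Under $P_\pm$, each sign takes the value $\xi$ with probability $e^{\pm\theta\xi}/(2\cosh\theta)$. For the Gaussian pair, $\sqrt{pp'}$ is $e^{-\mu^2/8}$ times the standard normal density, and $p'(x)/p(x)=e^{\mu x}$. The two transforms are therefore
\[
H_f(s)=\Big(\frac{\cos\theta s}{\cosh\theta}\Big)^N,\qquad
H_g(s)=e^{-\mu^2(1+s^2)/8}=\exp\Big(-\frac N2(1+s^2)\sinh^2\theta\Big).
\]

\begin{lemma}\label{lem:key}
For every real $s$,
\[
|H_f(s)-H_g(s)|\le\frac{8}{e^2N}+|H_f(s)|\,\mathbf 1\{|\theta s|\ge\pi/2\}.
\]
\end{lemma}

\begin{proof}
Let $F(h)=e^{-N/(2h)}$ for $h>0$, and $F(0)=0$. With $\tau=N/(2h)$, we have $0\le F'(h)=\frac2N\tau^2e^{-\tau}\le\frac{8}{e^2N}$. So $F$ varies by at most $8/(e^2N)$ on any interval of length one.

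Put $t=\theta s$ and $y=(1+s^2)\sinh^2\theta$, so that $H_g(s)=F(1/y)$. If $|t|\ge\pi/2$, then $y\ge t^2>1$. Hence $H_g(s)=F(1/y)-F(0)\le8/(e^2N)$, and the claim follows.

If $|t|<\pi/2$, put $z=\cos^2t/\cosh^2\theta\in(0,1)$ and $x=\log(1/z)$, so that $H_f(s)=F(1/x)$. From $|\sin t|\le|t|\le|\tan t|$ and $\theta\le\sinh\theta\le\theta\cosh\theta$, we get
\[
1-z=\frac{\sinh^2\theta+\sin^2t}{\cosh^2\theta}\;\le\;y\;\le\;\sinh^2\theta+\cosh^2\theta\,\tan^2t=\frac1z-1 .
\]
The logarithm obeys the same bounds, $1-z\le x\le 1/z-1$. Thus $1/x$ and $1/y$ both lie in $\big[\frac{z}{1-z},\frac{1}{1-z}\big]$, an interval of length one.
\end{proof}

\paragraph{Comparing the risks.}
Both risks vanish at $w\in\{0,1\}$, and $\sqrt{w(1-w)}\le1/2$. By \eqref{eq:cauchy} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:delta}
\Delta:=\sup_w|R_f(w)-R_g(w)|\le\frac{4}{e^2N}+\frac12\,\E\big[|H_f(S)|\,\mathbf 1\{|\theta S|\ge\pi/2\}\big].
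\end{equation}
To bound the last term, we use $|H_f|\le\cosh^{-N}\theta$ together with
\begin{equation}\label{eq:tail}
\cosh^N\theta\ge1+\frac{N\theta^2}{2}\ge\theta\sqrt{2N},\qquad
\Pr\Big[|\theta S|\ge\frac\pi2\Big]\le\frac2\pi\int_{\pi/(2\theta)}^\infty\frac{ds}{s^2}=\frac{4\theta}{\pi^2}.
\end{equation}
For $N\ge2$, this gives
\[
\Delta\le\frac{4}{e^2N}+\frac{\sqrt2}{\pi^2\sqrt N}\le\frac{0.39+0.15}{\sqrt N}<\frac{0.56}{\sqrt N}.
\]
For $N=1$, we have $\Delta\le1/2<0.56$, as both risks lie in $[0,1/2]$. With $r=c/A$, the bracket in the definition of $\gamma$ equals $(1-r^2)(1+r^2)$. In all cases, therefore,
\[
\gamma=\frac{0.56\,(1+r^2)}{\sqrt{N(1-r^2)}}\ge\frac{0.56}{\sqrt N}\ge\Delta .
\]

\paragraph{Back to trade-off functions.}
Let $\alpha\ge0$. Since $g$ is convex and non-increasing on $[0,\infty)$, it has a supporting line at $\alpha+\gamma>0$ with slope $-w/(1-w)$ for some $w\in[0,1)$. For this $w$, the first infimum in \eqref{eq:risk} defining $R_g(w)$ is attained at $a=\alpha+\gamma$. Hence
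\[
w\alpha+(1-w)f(\alpha)\ge R_f(w)\ge R_g(w)-\gamma=w\alpha+(1-w)\big(g(\alpha+\gamma)-\gamma\big),
\]
which is the lower bound in \eqref{eq:main}. For $\alpha\ge\gamma$, exchanging $f$ and $g$ and replacing $\alpha$ by $\alpha-\gamma$ gives $g(\alpha-\gamma)\ge f(\alpha)-\gamma$, which is the upper bound. For $\alpha<\gamma$, the upper bound holds because $g(\alpha-\gamma)=1$. \qed

\section{Proof of Remark \ref{rem:rate}}\label{app:rate}

This appendix is not needed for Theorem~\ref{thm:main}. The last step above uses only $\gamma>0$ and $\gamma\ge\Delta$, so it suffices to show that $\Delta\le0.83/N$.

The density of $\theta S$ at $t$ is at most $\theta/(\pi t^2)$. Split $\{|t|\ge\pi/2\}$ into the intervals of length $\pi$ centered at $\pm k\pi$, $k\ge1$. On each of them, $|t|\ge(k-\frac12)\pi$. Moreover, the integral of $|\cos t|^N$ over each is at most $\sqrt{2\pi/N}$, by periodicity and the bound $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$. Using \eqref{eq:tail} and $\sum_{k\ge1}(k-\frac12)^{-2}=\pi^2/2$, we obtain
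\[
\E\big[|H_f(S)|\,\mathbf 1\{|\theta S|\ge\pi/2\}\big]
\le\frac{1}{\theta\sqrt{2N}}\cdot\frac\theta\pi\cdot\sqrt{\frac{2\pi}{N}}\cdot\sum_{k\ge1}\frac{2}{\pi^2(k-\frac12)^2}
=\frac{1}{\sqrt\pi\,N}.
\]
By \eqref{eq:delta},
\[
\Delta\le\Big(\frac4{e^2}+\frac1{2\sqrt\pi}\Big)\frac1N<\frac{0.83}{N},
\]
as required. \qed

\end{document}
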